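# Sharp Limits on Evidence Acquisition via Few-Round Lattice Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

An acquisition policy can be trained by labeling complete records in hindsight and regressing the labels on partial observations. We determine how well this can work, over all possible teachers, when the step is repeated $r$ times. Our model has $K$ equally priced evidence groups with arbitrarily large finite alphabets, a bounded loss, and an exact posterior predictor. Regression is a black box whose accuracy and number of targets do not depend on the alphabets.

For every fixed $r$, the best worst-case ratio to the optimal online cost is $(a_r+o(1))K$ as $K\to\infty$, for an explicit constant $a_r$. In particular, $a_1=1/6$ and $a_r\sim 1/(e\,r\ln r)$. The lower bound $a_rK$ holds for every $K$, so any constant-factor guarantee requires $\Omega(K/\log K)$ rounds. The matching method, *influence distillation*, marks the groups that affect the previous student on a record's subset lattice. We also find the exact limiting probability of failing to determine a label that an optimal policy determines with $B$ queries.

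## 1 Introduction

A complete training record shows which evidence would have been useful. A deployed policy must decide what to acquire before seeing that evidence. Subset Lattice Distillation (SLD; Zhang et al., 2026) connects the two by planning on each complete record and fitting a student to the resulting targets. Its authors give margin conditions under which the student is optimal, and an example in which it is not.

This leaves open whether the failure belongs to their teacher or to the approach. Another teacher could reward evidence that helps locate other evidence. It could also examine the first student, relabel the records, and train a second. Backward induction eventually succeeds, but it takes one round of regression per query. We ask what the best teacher can achieve with fewer rounds.

The answer comes from a layer structure. Some of the groups queried by an optimal policy affect its prediction. Others help it find those groups, others help it find the second kind, and so on. We show that $r$ rounds divide its queries into $r+1$ disjoint layers, *any one of which* lets the students find the evidence needed for the prediction. A random purchase then only has to contain one layer. Conversely, on some distributions every learner must search blindly for a layer. The two arguments lead to the same formula.

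**Contributions.** All results concern the model of Section 3: equal prices, bounded loss, an exact predictor, and black-box regression on unrestricted finite alphabets.

- **A lower bound for every teacher.** Every $r$-round learner has worst-case cost ratio at least $a_rK$. For one round this is $K/6$, even if the teacher enumerates the lattice and reads all raw values.
- **A matching method.** Influence distillation attains $(a_r+o(1))K$ for each fixed $r$, with no margin, independence or submodularity assumption.
- **An exact budget curve.** Suppose that $B$ queries determine the label and the learner may acquire a fraction $p$ of the groups. We determine its minimax failure probability as $K\to\infty$.

## 2 Related Work

Several acquisition methods have population versions that use one round of regression once the predictor is fixed. They include greedy conditional information (Covert et al., 2023), the acquisition conditioned oracle (Valancius et al., 2024), SLD, and OracleImitator (Meng et al., 2026). BRiG-AFA performs backward induction by regression (Feng et al., 2026). It is well known that a fully informed planner can undervalue information gathering (Littman et al., 1995; Warrington et al., 2021). Those examples concern particular teachers, whereas we optimize over all teachers and allow repeated relabeling. Guarantees based on adaptive submodularity (Golovin and Krause, 2011) restrict the distribution.

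The depth of nested conditional expectations has also been studied in stochastic control, and it underlies the rank hierarchy of Hoover and Keisler (1984). For optimal stopping with payoffs in $[0,1]$, Chen and Goldberg (2018) obtain error $1/(k+1)$ at depth $k$, independently of the horizon. For general control with horizon $T$, Chen et al. (2020) show that iterated hindsight duality is exact after $T+1$ iterations. Acquisition differs in that a learner can compensate for missing depth by buying more evidence. To our knowledge, this tradeoff has not been determined before.

We borrow several tools. The regression oracle is a conditional form of statistical queries (Kearns, 1998). The lower bound combines additive secret sharing with the idea of pointer chasing (Nisan and Wigderson, 1993). The upper bound uses the standard bound on total low-degree influence (O'Donnell, 2014) and the strategy of making every conditionally likely query (Impagliazzo and Rudich, 1989). Blanc et al. (2022) use influences over uniform inputs to build decision trees. Our influences are taken over masks of one fixed record, so the evidence can have any distribution.

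## 3 Problem Formulation

A record $W=(X^{(0)},X^{(1)},\dots,X^{(K)},Y)$ has law $P$ on finite alphabets. Write $\mathcal M=\{1,\dots,K\}$. For a mask $S\subseteq\mathcal M$, the history $H_S$ consists of $S$, the mandatory evidence $X^{(0)}$, and the values of the groups in $S$. The predictor is the posterior $P(Y\in\cdot\mid H_S)$. For a loss $\ell$ with values in $[0,1]$ and finitely many predictions, the risk of stopping is
$$\rho(H_S)=\min_{\hat y}\mathbb E[\ell(\hat y,Y)\mid H_S].$$
A policy uses its history to query a group at price $c>0$ or to stop. If $S_\pi$ is its final mask, its cost is
$$J(\pi)=\mathbb E\big[\rho(H_{S_\pi})+c|S_\pi|\big],\qquad J^\star=\min_\pi J(\pi).$$

An **$r$-round learner** is given the alphabets, $\ell$, $c$, the predictor as a function, and $q$ independent complete records. It is not given $P$. In each round it submits at most $q$ targets, which are arbitrary functions $\varphi$ from records to $[0,1]$. For each target it receives a whole function $g$ satisfying
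$$\big|g(H_S)-\mathbb E[\varphi(W)\mid H_S]\big|\le\eta \tag{1}$$
at every mask and every history of positive probability. Later targets may depend on earlier responses in any way. The learner finally outputs a policy $\hat\pi$. Computation and randomization are unrestricted.

The learner chooses $q<\infty$ and $\eta>0$. They may depend on $K$, $r$, $c$ and any budget parameters, but **not on the alphabets**. This expresses the setting of few groups with rich contents. Without it, one round could tabulate $P$. With an exact predictor and uncompressed histories, SLD is a one-round learner whose targets are its soft action probabilities at each mask.

Define
$$\alpha(K,r)=\inf_{r\text{-round learners}}\ \sup\ \frac{\mathbb E J(\hat\pi)}{J^\star},$$
where the supremum is over instances, prices, and responses satisfying (1), with $0/0=1$.

We also consider hard budgets. A history *determines* $Y$ if its posterior is a point mass. An instance is *$B$-solvable* if some policy almost surely determines $Y$ within $B$ queries. Let $\varepsilon_K(r,B,p)$ be the minimax probability of not determining $Y$ on such instances, among $r$-round learners whose policies make at most $pK$ queries.

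## 4 Influence Distillation

**Overview.** The teacher marks a bounded number of groups on each record, and the student predicts these marks. The next teacher also marks the groups that this student depends on. Deployment buys a random mask and follows the students' suggestions.

The inputs are a set $\mathcal G$ of acceptable histories, an integer $B\ge1$, a density $p\in(0,1)$, and an error level $\delta\in(0,1)$. Set
$$\eta=\tau=\frac{\delta}{5rB^2}.$$
Let $R$ contain each group independently with probability $p$, independently of the record.

### 4.1 Influential groups

For $h:2^{\mathcal M}\to[0,1]$, put $\bar h(U)=\mathbb E_R\,h(R\cup U)$ and
$$\mathrm{Inf}(h)=\big\{i:\ |\bar h(U\cup\{i\})-\bar h(U)|>\tau\text{ for some }U\text{ with }|U|<B\big\}.$$
Lemma 4 shows that this set has at most $m=Bp^{-B}\tau^{-2}$ elements, whatever $K$ is.

### 4.2 Teacher and students

The first teacher marks the groups that affect acceptability:
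$$Z_1(W)=\mathrm{Inf}\big(S\mapsto\mathbf 1\{H_S(W)\in\mathcal G\}\big).$$
Round $k$ regresses the $K$ targets $\mathbf 1\{i\in Z_k(W)\}$ and obtains functions $g_{k,i}$. At a history $H$, student $k$ *nominates*
$$\mathcal N_k(H)=\{i:g_{k,i}(H)>2\tau\}.$$
For $k<r$, the next marks are
$$Z_{k+1}(W)=Z_k(W)\cup\bigcup_{i\in Z_k(W)}\mathrm{Inf}\big(S\mapsto\mathbf 1\{i\in\mathcal N_k(H_S(W))\}\big). \tag{2}$$

### 4.3 Deployment

**Algorithm 1: random purchase and nomination search.**

1. Draw $R$ and acquire its groups.
2. For each $k\le r$, explore all sequences $(i_1,\dots,i_t)$ with $t\le B$ such that $i_j\in\mathcal N_k(H_{R\cup\{i_1,\dots,i_{j-1}\}})$ for every $j$. Acquire each group when it is first reached.
3. Call $R$ and the sets $R\cup\{i_1,\dots,i_t\}$ *candidates*. Succeed if some candidate $C$ has $H_C\in\mathcal G$.

**Computational scope.** Equation (2) gives $|Z_k|\le(1+m)^k$. A nominated group is marked with conditional probability greater than $\tau$. Each nomination list therefore has size at most $L=\lceil(1+m)^r/\tau\rceil$. Both the number of candidates and the number of queries outside $R$ are at most
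$$F=1+rBL^B. \tag{3}$$
This is large but independent of $K$. The method identifies the optimal guarantee, and we do not claim that it is practical.

## 5 From Distillation Rounds to Acquisition Cost

Split an integer $B\ge0$ into $r+1$ nonnegative integers $w_1,\dots,w_{r+1}$ that differ by at most one. Define
$$\Psi_r(B,p)=\prod_{k=1}^{r+1}(1-p^{w_k}),\qquad a_r=\max_{B\ge1}\frac1B\int_0^1\Psi_r(B,p)\,dp. \tag{4}$$
Thus $\Psi_r(B,p)$ is the probability that $R$ contains none of $r+1$ disjoint sets of these sizes. It is zero when $B\le r$.

### 5.1 What the students learn

**Proposition 1 (Layer guarantee).** Let a deterministic policy acquire the set $A$, and let $T=|A|$. For every law $P$ and all responses satisfying (1), Algorithm 1 fails with probability at most
$$\mathbb E\big[\Psi_r(T,p)\mathbf 1\{T\le B\}\big]+\Pr(T>B)+r\Pr(H_{R\cup A}\notin\mathcal G)+\delta.$$
The bound also holds conditionally on $X^{(0)}$.

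The comparison policy is used only in the analysis. The same students satisfy the bound for all such policies.

### 5.2 The optimal tradeoff

**Theorem 2 (Cost ratio).** In the model of Section 3, for all $1\le r\le K$,
$$a_rK\le\alpha(K,r)\le K/r.$$
For every fixed $r\ge1$,
$$\lim_{K\to\infty}\frac{\alpha(K,r)}K=a_r.$$
The constants satisfy $a_1=1/6$ and
$$\frac1{e(r+1)(\ln(r+1)+2)}\le a_r\le\frac1{e(r+1)\ln(r+2)}. \tag{5}$$
If $r\to\infty$ with $r\le(\ln K)^{1/4}$, then $\alpha(K,r)=(1+o(1))K/(e\,r\ln r)$.

Consequently, no fixed number of rounds gives a ratio of $o(K)$. A constant ratio requires $\Omega(K/\log K)$ rounds, which is within a logarithm of full backward induction.

**Theorem 3 (Budget curve).** In the model of Section 3, fix integers $r,B\ge1$ and $p\in(0,1)$. Then $\varepsilon_K(r,B,p)\ge\Psi_r(B,p)$ for every $K$, and
$$\lim_{K\to\infty}\varepsilon_K(r,B,p)=\Psi_r(B,p).$$

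With $B$ rounds, backward induction solves a $B$-solvable instance using $B$ queries, with failure probability tending to zero with $\eta$. With one round fewer, even $pK$ queries leave a minimax failure probability of at least $(1-p)^B$. More generally, if $B=w(r+1)$, then reaching failure probability $\varepsilon$ takes the limiting fraction
$$p=\big(1-\varepsilon^{1/(r+1)}\big)^{1/w}$$
of all the evidence.

Appendix A proves the upper bounds, Appendix B proves the lower bounds, and Appendix C evaluates the constants.

## 6 Conclusion

For black-box regression on rich, equally priced evidence groups, the number of training rounds limits what any teacher can achieve. At each fixed depth the asymptotically optimal ratio is $a_rK$, and it is attained by distilling influences on the subset lattice.

Three restrictions remain. Our upper bounds assume equal prices. Beyond the range of $r$ stated in Theorem 2, the bounds differ by a factor $O(\log r)$. The lower bounds do not cover methods that exploit known structure in $P$ or regress on parts of a group.

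## Appendix A. Influence Distillation: Analysis and Proofs

### A.1 Conventions

Call a random mask $C$ *adapted* if, after fixing auxiliary randomness independent of $W$, each event $\{C=S\}$ is determined by $H_S$. The set acquired by a policy is adapted. Summing over $S$ and conditioning on $H_S$ gives two facts about an adapted mask.

- **(F1)** $\mathbb E\rho(H_C)$ is at most the expected loss of any prediction computed from $H_C$ and the auxiliary randomness.
- **(F2)** For the Bayes prediction $\hat y$ and $\gamma\ge0$, we have $\mathbb E[\ell(\hat y(H_C),Y)\mathbf 1\{\rho(H_C)\le\gamma\}]\le\gamma$.

The function $w\mapsto\ln(1-p^w)$ is increasing and concave for $w>0$. Hence the balanced split in (4) maximizes the product over all splits of $B$ into $r+1$ nonnegative integers. Also, $\Psi_r$ is nondecreasing in $B$ and nonincreasing in $p$.

### A.2 Few groups are influential

**Lemma 4.** For $h:2^{\mathcal M}\to[0,1]$, we have $|\mathrm{Inf}(h)|\le Bp^{-B}\tau^{-2}$. If $Z\supseteq\mathrm{Inf}(h)$ and $|U|\le B$, then
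$$|\bar h(U)-\bar h(U\cap Z)|\le B\tau.$$

*Proof.* For the second claim, delete the elements of $U\setminus Z$ one at a time. Each deletion changes $\bar h$ by at most $\tau$.

For the first claim, put $\chi_i(S)=(\mathbf 1\{i\in S\}-p)/\sqrt{p(1-p)}$. The products $\prod_{i\in V}\chi_i$ form an orthonormal basis under the law of $R$. Let $\hat h(V)$ be the coefficients of $h$, and let $\sigma=\sqrt{(1-p)/p}$. On $R\cup U$, the variable $\chi_i$ equals $\sigma$ for $i\in U$, and the others are independent with mean zero. Therefore
$$\bar h(U)=\sum_{V\subseteq U}\hat h(V)\sigma^{|V|}.$$
Put $I_i=\sum_{V\ni i,\,|V|\le B}\hat h(V)^2$. For $i\notin U$ and $|U|<B$, Cauchy–Schwarz gives
$$|\bar h(U\cup\{i\})-\bar h(U)|^2\le\sigma^2(1+\sigma^2)^{|U|}I_i\le p^{-B}I_i.$$
Every influential group thus has $I_i>p^B\tau^2$. Parseval's identity gives $\sum_iI_i\le B$, which proves the claim. ∎

### A.3 Proof of Proposition 1

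Let the policy query $A_1,\dots,A_T$, and write $A_{<t}=\{A_1,\dots,A_{t-1}\}$. Put $Z_0=\varnothing$ and $Z_{r+1}=\mathcal M$. Define the layers
$$D_k=A\cap(Z_{k+1}\setminus Z_k),\qquad k=0,\dots,r.$$
They partition $A$ and depend only on $W$. Hence
$$\Pr(\text{no }D_k\subseteq R\mid W)=\prod_{k=0}^r\big(1-p^{|D_k|}\big)\le\Psi_r(T,p). \tag{6}$$
We next bound two kinds of exceptional event.

*Loss of acceptability.* For $1\le k\le r$, let $E_k$ be the event that $T\le B$ and $H_{R\cup(A\cap Z_k)}\notin\mathcal G$. Since $Z_k\supseteq Z_1$, applying Lemma 4 to each fixed record gives
$$\Pr(E_k)\le\Pr(H_{R\cup A}\notin\mathcal G)+B\tau. \tag{7}$$

*A missed nomination.* For $1\le k\le r$ and $1\le t\le B$, let
$$E_{k,t}=\big\{t\le T,\ A_t\in Z_k,\ A_t\notin\mathcal N_k(H_{R\cup(A_{<t}\cap Z_{k+1})})\big\}.$$
On a record with $A_t=i\in Z_k$, the set $Z_{k+1}$ contains every influential group of the function $S\mapsto\mathbf 1\{i\in\mathcal N_k(H_S)\}$. Lemma 4 gives
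$$\Pr(E_{k,t})\le B\tau+\Pr\big(t\le T,\ A_t\in Z_k,\ A_t\notin\mathcal N_k(H_{R\cup A_{<t}})\big).$$
To bound the last probability, fix $R$. For each $S$ and $i$, the event
$$\{t\le T,\ R\cup A_{<t}=S,\ A_t=i,\ i\notin\mathcal N_k(H_S)\}$$
is determined by $H_S$, because one can simulate the policy on the groups in $S$. On this event, (1) gives $\Pr(i\in Z_k\mid H_S)\le3\tau$. These events are disjoint, so
$$\Pr(E_{k,t})\le(B+3)\tau. \tag{8}$$

*One layer suffices.* Suppose that $T\le B$, that no exceptional event occurs, and that $D_k\subseteq R$ for some $k$.

If $k=0$, then $R=R\cup(A\cap Z_1)$. This candidate is acceptable because $E_1$ does not occur.

If $k\ge1$, then for every $t$,
$$R\cup(A_{<t}\cap Z_{k+1})=R\cup(A_{<t}\cap Z_k).$$
List $A\cap Z_k$ in the order in which the policy queries it. Since no $E_{k,t}$ occurs, student $k$ nominates each element from $R$ together with the preceding elements. Algorithm 1 therefore explores this sequence. Its last candidate is $R\cup(A\cap Z_k)$, which is acceptable because $E_k$ does not occur.

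A union bound with (6)–(8) finishes the proof, since $rB\tau+rB(B+3)\tau\le\delta$. Every history contains $X^{(0)}$, so the argument also applies conditionally on it. ∎

### A.4 Upper bound in Theorem 3

Let $\mathcal G$ consist of the histories that determine $Y$. Almost surely, this property is preserved when evidence is added. Apply Proposition 1 with density $p'<p$ to a deterministic policy that determines $Y$ within $B$ queries. The failure probability is at most $\Psi_r(B,p')+\delta$.

Algorithm 1 makes at most $|R|+F$ queries. We abort it if it would exceed $pK$. Since $F$ is independent of $K$, the probability of this tends to zero uniformly over instances. Let $K\to\infty$, and then let $p'\uparrow p$ and $\delta\downarrow0$. ∎

### A.5 Upper bounds in Theorem 2

Condition on $X^{(0)}$ throughout. If $\rho(H_\varnothing)\le c$, stopping immediately is optimal, and our policies do so. Otherwise $J^\star\ge c$. Fix a deterministic optimal policy with final set $A$. Put $T=|A|$ and $\rho^\star=\mathbb E\rho(H_A)$, so that $J^\star=\rho^\star+c\,\mathbb ET$.

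**The sharp bound.** Fix an integer $n\ge2$ and set
$$B=\lceil1/a_r\rceil,\qquad\delta=1/n,\qquad\gamma=c\sqrt K,\qquad\mathcal G=\{H:\rho(H)\le\gamma\}.$$
Train one copy of the method for each density $j/n$, where $1\le j<n$. The copies run in the same $r$ rounds. Let $F$ be the largest of their bounds (3).

At deployment, give the groups independent uniform numbers in $[0,1]$. Let $R_j$ contain those with number at most $j/n$. Run Algorithm 1 with $R_1,R_2,\dots$ and stop after the first success. Each run evaluates its students only on its own candidates. If all runs fail, acquire $R_n=\mathcal M$.

Let $f_j$ be the failure probability of run $j$ considered alone. By (F1) and Markov's inequality,
$$\Pr(H_{R_j\cup A}\notin\mathcal G)\le\rho^\star/\gamma.$$
Monotonicity in $p$ gives $\frac1n\sum_{j=1}^{n-1}\Psi_r(T,j/n)\le\int_0^1\Psi_r(T,p)\,dp\le a_rT$. Also $1\le a_rT$ when $T>B$. Proposition 1 therefore yields
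$$\frac1n\sum_{j=1}^{n-1}f_j\le a_r\mathbb ET+\frac{r\rho^\star}\gamma+\frac1n.$$

The increment $R_{j+1}\setminus R_j$ is purchased only if run $j$ fails. Its size has mean $K/n$ and standard deviation at most $\sqrt K$, so its expected contribution is at most $f_jK/n+\sqrt K$. Adding $R_1$ and the nominated groups, the expected number of queries is at most
$$a_rK\,\mathbb ET+\frac{rK\rho^\star}\gamma+\frac{2K}n+n(\sqrt K+F). \tag{9}$$

Selecting a candidate because its reported risk is small can bias that risk, so we bound the terminal loss by a sum over candidates. Index a candidate by its run, its student, and its sequence of positions in the nomination lists. If a position does not exist, end the sequence there. For a fixed index, the candidate is the set acquired by a policy, so it is adapted. There are at most $nF$ indices.

Consider the rule that predicts from the first acceptable candidate, or from $H_{\mathcal M}$ if there is none. By (F2), its expected loss is at most $nF\gamma+\mathbb E\rho(H_{\mathcal M})$. By (F1), this bounds our terminal risk, and $\mathbb E\rho(H_{\mathcal M})\le\rho^\star$. Together with (9), this gives
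$$J(\hat\pi)\le a_rKc\,\mathbb ET+(r\sqrt K+1)\rho^\star+c\Big(\frac{2K}n+3nF\sqrt K\Big).$$
Each of $c\,\mathbb ET$, $\rho^\star$ and $c$ is at most $J^\star$, and $F\ge r+1$. Averaging over $X^{(0)}$, we obtain
$$\alpha(K,r)\le a_rK+\frac{2K}n+4nF\sqrt K. \tag{10}$$
For fixed $r$, let $K\to\infty$ and then $n\to\infty$.

For growing $r$, take $n=B^2$. Then $2K/n\le2a_rK/B=o(a_rK)$. By (5), $B=\Theta(r\ln r)$, and (3) gives
$$\ln F=O(rB^2\ln B)=O(r^3\ln^3r).$$
If $r\le(\ln K)^{1/4}$, the last term of (10) is $K^{1/2+o(1)}=o(a_rK)$.

**The bound $K/r$.** Consider policies that make at most $r-1$ queries, with the option of acquiring everything after query $r-1$. One such policy follows the optimum and acquires everything when the optimum is about to make query $r$. On that event it pays $Kc$, while the optimum pays at least $rc$. Its expected risk is no larger by (F1), so its cost is at most $(K/r)J^\star$.

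One regression of $\rho(H_{\mathcal M})$ estimates the optimal values for this class at depth $r-1$. Another $r-1$ rounds of backward induction, with estimates clipped to $[0,1]$, reach the empty mask. Every estimated action value has error at most $r\eta$, so acting greedily loses at most $2r^2\eta$. Since $J^\star\ge c$, letting $\eta/c\to0$ proves the bound. ∎

## Appendix B. Lower Bounds for Every Teacher

Fix an $r$-round learner with parameters $q$ and $\eta$. Fix $B\ge r+1$ and its balanced split $w_1,\dots,w_{r+1}$. We use zero–one loss and the price $c=1/(2K)$.

### B.1 A chain of hidden tuples

Let $\Theta_0=Y$ be a fair bit. For $1\le k\le r+1$, let $\Theta_k$ be uniform on $\mathcal M^{w_k}$. All these variables are independent. Write $\Theta_k\subseteq S$ if every entry of the tuple lies in $S$.

For $1\le k\le r+1$ and $u\in\mathcal M^{w_k}$, define the level-$k$ message
$$\mu_{k,u}=\begin{cases}\Theta_{k-1},&u=\Theta_k,\\ \bot,&u\ne\Theta_k.\end{cases}$$
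Encode messages in a finite abelian group $\mathbb G$. Independently split each $\mu_{k,u}$ into shares that are uniform subject to summing to it. Give one share to each distinct evidence group in $u$. Finally, give $X^{(0)}$ the message $\Theta_{r+1}$ as a single share of level $r+2$. Let $d$ be the total number of shares.

Each share $s_a$ has a *key* $\kappa_a:\{1,\dots,Q\}\to\mathbb G$. The record stores the share as
$$\big(\xi_a,\ s_a+\kappa_a(\xi_a)\big),$$
where the *address* $\xi_a$ is uniform and independent of everything else. We call the second coordinate the *ciphertext*. The keys are part of the instance. We draw all their entries independently and uniformly, and later fix one choice.

Every such instance is $B$-solvable. A policy that knows the keys reads $\Theta_{r+1}$, acquires its groups to read $\Theta_r$, and continues down to $Y$. In particular, $J^\star\le cB$.

**Lemma 5 (Locality).** Fix $S$ and $1\le k\le r+1$. Given the shares observed at $S$, the conditional law of $Y$ and the shares of levels at most $k$ depends only on the observed shares of levels at most $k+1$. The posterior of $Y$ is a point mass if $\Theta_1\subseteq S$ and is uniform otherwise.

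*Proof.* Call a message open if all its shares are observed. The observed shares of any other message are uniform whatever its value. Thus the posterior of $(\Theta_0,\dots,\Theta_{r+1})$ is its posterior given the open messages.

Each open message imposes separate constraints on these independent variables. The value $\mu_{j,u}=\bot$ means $\Theta_j\ne u$. A value $v\ne\bot$ means $\Theta_j=u$ and $\Theta_{j-1}=v$. The top message fixes $\Theta_{r+1}$. The posterior is therefore a product, and its factor for $\Theta_j$ depends only on levels $j$ and $j+1$.

Messages of levels at most $k$ are functions of $\Theta_0,\dots,\Theta_k$. Given all messages, the missing shares of each depend only on its value and its observed shares. This proves the first claim. The factor for $\Theta_0$ gives the second. ∎

The predictor can thus be computed from the level-one keys alone. We extend it to impossible histories using only those keys.

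### B.2 One level per round

Let $\mathcal I_k$ consist of the learner's random seed, its $q$ sample records with their underlying shares, and all keys of levels at most $k$. Given $\mathcal I_k$, the entries of higher-level keys at unsampled addresses are independent and uniform.

**Lemma 6.** There is a rule for answering the learner under which its output policy is determined by $\mathcal I_{r+1}$. With probability tending to one as $Q\to\infty$, all these answers satisfy (1).

*Proof.* We show inductively that the targets of round $k$ are determined by $\mathcal I_k$, and the answers by $\mathcal I_{k+1}$. The first targets depend only on the seed, the sample and the predictor, so they are determined by $\mathcal I_1$.

Condition on $\mathcal I_k$. Fix a target $\varphi$ of round $k$, a history $h$, and an assignment $z$ to $Y$ and the unobserved shares. Let $M(h,z)$ be the average of $\varphi$ on the resulting record over the unobserved addresses. Define $\bar M(h,z)$ in the same way, but replace the unobserved ciphertexts of levels above $k$ by independent uniform elements of $\mathbb G$. The function $\bar M$ is determined by $\mathcal I_k$. It depends on $z$ only through $Y$ and the shares of levels at most $k$.

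The unobserved addresses all avoid the sampled ones with probability at least $1-dq/Q$. Hence the mean of $M(h,z)$ over the unknown key entries is within $dq/Q$ of $\bar M(h,z)$. There are at most $dQ$ such entries, and changing one changes $M(h,z)$ by at most $1/Q$.

McDiarmid's inequality states that a function of independent variables with coordinate sensitivities $b_i$ deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum_i b_i^2)$. Once $dq/Q\le\eta/2$, it gives
$$\Pr\big(|M(h,z)-\bar M(h,z)|>\eta\mid\mathcal I_k\big)\le2\exp\Big(-\frac{\eta^2Q}{2d}\Big).$$
There are at most $q\,2^{K+1}(Q|\mathbb G|)^d$ triples $(\varphi,h,z)$. This number is polynomial in $Q$. With probability tending to one, $|M-\bar M|\le\eta$ therefore holds for all of them.

Let $Z$ denote the random pair of $Y$ and the unobserved shares. For fixed keys, the addresses are independent of the shares, so
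$$\mathbb E[\varphi(W)\mid H_S=h]=\mathbb E[M(h,Z)\mid\text{the shares in }h].$$
We answer with
$$g(h)=\mathbb E[\bar M(h,Z)\mid\text{the shares in }h\text{ of levels at most }k+1],$$
and set $g(h)=0$ if those shares are impossible. This function is determined by $\mathcal I_{k+1}$. By Lemma 5, conditioning on the remaining observed shares would not change it. It therefore satisfies (1) whenever $|M-\bar M|\le\eta$ everywhere. A union bound over the $r$ rounds completes the proof. ∎

To obtain an oracle that is always valid, replace any invalid answer by the exact conditional mean. This changes the learner's output with probability $o(1)$. From here on, $o(1)$ refers to $Q\to\infty$ with all other parameters fixed.

### B.3 The learned policy must search blindly

The policy from Lemma 6 does not depend on the unsampled entries of the top key. On a fresh record, the top address is unsampled with probability at least $1-q/Q$. Averaging over keys, we may therefore replace the top ciphertext by an independent uniform element, at a total variation cost of $o(1)$. The policy's initial information is then independent of the hidden tuples.

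If the policy stops, extend its query sequence in a fixed order until it covers $\mathcal M$. Let $S_s$ be the set of its first $s$ queries. Let $T_{\rm hit}$ be the first $s$ for which $\Theta_k\subseteq S_s$ for some $k\ge1$.

Compare this run with a null experiment in which every message of level at most $r+1$ is $\bot$. Fix a set $S$ of size $s$ and hidden tuples none of which lies in $S$. The shares held by $S$ then have exactly their null law. The event $\{S_s=S\}$ is determined by these shares and by randomness independent of the tuples. Hence
$$\Pr(S_s=S,\ T_{\rm hit}>s)=\Pr\nolimits_{\rm null}(S_s=S)\prod_{k=1}^{r+1}\big(1-(s/K)^{w_k}\big).$$
Summing over $S$ gives
$$\Pr(T_{\rm hit}>s)=\Psi_r(B,s/K). \tag{11}$$

**Lower bound in Theorem 3.** By Lemma 5, the label is undetermined before $T_{\rm hit}$. A policy with at most $pK$ queries therefore fails with average probability at least $\Psi_r(B,p)-o(1)$. Some choice of keys attains the average. Let $Q\to\infty$. For $B\le r$ the claimed lower bound is zero. ∎

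**Lower bound in Theorem 2.** Choose $B$ to attain the maximum in (4). A run that stops before $T_{\rm hit}$ has risk $1/2=cK\ge cT_{\rm hit}$. Any other run pays at least $cT_{\rm hit}$ for queries. Run costs are at most one, so the total variation errors above contribute only $o(1)$. By (11), some choice of keys satisfies
$$\mathbb EJ(\hat\pi)\ge c\sum_{s=0}^{K-1}\Psi_r(B,s/K)-o(1)\ge cK\int_0^1\Psi_r(B,p)\,dp-o(1).$$
Since $0<J^\star\le cB$, letting $Q\to\infty$ gives $\alpha(K,r)\ge a_rK$. ∎

## Appendix C. Evaluating the Constants

Put $D=r+1$.

**Lower bound in (5).** Take $w=\lceil\ln D\rceil$ and $B=Dw$. Since $De^{-w}\le1$,
$$\int_0^1(1-p^w)^Ddp\ge\int_0^{1/e}(1-Dp^w)\,dp\ge\frac{w}{e(w+1)}.$$
Divide by $Dw$ and use $w+1\le\ln D+2$.

**Upper bound in (5).** Let $B\ge D$ and $w=B/D\ge1$. Concavity gives $\Psi_r(B,p)\le(1-p^w)^D$. If $U$ is the minimum of $D$ independent uniform variables on $[0,1]$, Jensen's inequality gives
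$$\int_0^1(1-p^w)^Ddp=\mathbb E\,U^{1/w}\le(D+1)^{-1/w}.$$
Divide by $Dw$ and apply $xe^{-bx}\le1/(eb)$ with $x=1/w$ and $b=\ln(D+1)$.

**One round.** For $r=1$ and $B=1,2,3,4,5$, the quantity maximized in (4) equals $0$, $1/6$, $5/36$, $2/15$ and $7/60$, respectively. For $B\ge6$ it is less than $1/B\le1/6$. Hence $a_1=1/6$. ∎
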